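# Sharp Restricted Isometry Conditions of Every Order for Block Multipath Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block multipath matching pursuit (BMMP) with $L$ branches is known to reconstruct every block $K$-sparse signal if $\delta_{K+L}<\sqrt{L/(K+L)}$. For all $K$, $L$, all block lengths and every order $s\ge2$, we determine the largest $\theta$ such that $\delta_s<\theta$ guarantees exact reconstruction from noiseless measurements. This threshold is the smaller of an explicit uniqueness bound and the value of a semidefinite program in six scalar variables. We give it in closed form when $s\le 4K/3$, $L\le 3(s-K)$ or $L\ge10s$, which covers every order when $L\le K$. For $s>4K/3$, it equals the sharp bound $\sqrt{(s-K)/s}$ of $\ell_1$ minimization when $s-K\le L\le3(s-K)$, and it is strictly larger when $L\ge3(s-K)+2$. We also give a support recovery guarantee of every order under bounded noise and a minimum-magnitude condition.

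**Keywords.** Block multipath matching pursuit (BMMP), Compressed sensing (CS), Restricted isometry property (RIP), Sharp threshold

## 1. Introduction

Compressed sensing [1] seeks a sparse signal $\mathbf x\in\mathbb R^N$ from the measurements

$$\mathbf y=\Phi\mathbf x,\qquad \Phi\in\mathbb R^{M\times N}.\tag{1}$$

Orthogonal matching pursuit (OMP) [2] and its block version [3] build the support one index at a time. Multipath matching pursuit (MMP) [4] follows the $L$ most promising indices at each step. Its original guarantee $\delta_{K+L}<\sqrt L/(\sqrt K+2\sqrt L)$ was improved in [5, 6, 7]. In particular, Li, Wang and Yuan [6] obtained

$$\delta_{K+L}<\sqrt{\frac{L}{K+L}}\tag{2}$$

and showed that the constant cannot be increased. Zhou and Zhang [8] introduced BMMP, and their main theorem extends Eq. (2) to block sparse signals. The case $L=1$ is due to Mo [9] and, for blocks, to Wen et al. [10].

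These results tie the RIP order to the number of branches. For $\ell_1$ minimization, by contrast, sharp bounds are known across orders. They are $\delta_{tK}<\sqrt{(t-1)/t}$ for $t\ge4/3$, by Cai and Zhang [11], and $\delta_{tK}<t/(4-t)$ for $t<4/3$, by Zhang and Li [12]. See also [13] for blocks and [14] for sharpness at $t=2$. Eq. (2) is the first of these formulas at $tK=K+L$, so it never shows an advantage of tree search over $\ell_1$ minimization.

In this paper we find the sharp bound on $\delta_s$ for BMMP with $s$ and $L$ chosen independently. Eq. (2) is the case $s=K+L$. The other cases have three main consequences.

- For $2\le s\le\min\{4L,4K/3\}$, BMMP succeeds if $\delta_s<s/(4K-s)$. No decoder admits a larger bound.
- For $s>4K/3$ and $L\ge3(s-K)+2$, the bound for BMMP is strictly larger than the sharp $\ell_1$ bound. For example, with $L=10K$ the sharp condition of order $2K$ is $\delta_{2K}<49/67\approx0.7313$, compared with $1/\sqrt2\approx 0.7071$.
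- The benefit of branching saturates. As $L\to\infty$, the sharp bound on $\delta_{2K}$ increases to $(7+4\sqrt2)/17\approx0.7445$.

These statements concern the unpruned algorithm, whose tree can have up to $L^K$ leaves. We make no claim about running time.

Sections 2 and 3 fix the notation and recall the algorithm. Section 4 proves the reconstruction conditions, Section 5 evaluates them on examples, and Section 6 concludes.

## 2. Notations

Let $N=Dd$. The $D$ consecutive blocks of length $d$ of a vector $\mathbf x$ are $\mathbf x[1],\dots,\mathbf x[D]$, and the corresponding column blocks of $\Phi$ are $\Phi[1],\dots,\Phi[D]$. A vector is block $K$-sparse if at most $K$ of its blocks are nonzero. For a set $U$ of block indices, $\Phi[U]$ is the corresponding submatrix, $\Phi^\dagger[U]$ is its pseudoinverse, and $\mathbf P^\perp[U]=I-\Phi[U]\Phi^\dagger[U]$.

A prime denotes transposition, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $\mathbf 1$ and $J$ for all-ones vectors and matrices, and $\preceq$ for the positive semidefinite order. Throughout, $K,L,d\ge1$ and $s\ge2$ are integers, and $D\ge K+L$.

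## 3. The algorithm

**Algorithm 1** (BMMP [8]). The input is $\mathbf y,\Phi,K,L$. Start with $\mathcal S^0=\{\emptyset\}$.

1. For $k=1,\dots,K$, build $\mathcal S^k$ as follows. For each $U\in\mathcal S^{k-1}$, compute $\mathbf r_U=\mathbf P^\perp[U]\mathbf y$ and select the $L$ indices $j\notin U$ with the largest correlations $\|\Phi'[j]\mathbf r_U\|$. Put each resulting set $U\cup\{j\}$ in $\mathcal S^k$.
2. Choose $U\in\mathcal S^K$ minimizing $\|\mathbf r_U\|$. Output the vector equal to $\Phi^\dagger[U]\mathbf y$ on $U$ and zero elsewhere.

Ties are broken arbitrarily. In [8] the indices in $U$ also take part in the selection. This does not affect our results, because these indices have correlation zero, while the correct indices found below have positive correlation.

## 4. Perfect reconstruction condition of BMMP

The block restricted isometry constant $\delta_s$ [15] is the least $\delta\ge0$ such that

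$$(1-\delta)\|\mathbf z\|^2\le\|\Phi\mathbf z\|^2\le(1+\delta)\|\mathbf z\|^2\tag{3}$$

for every block $s$-sparse $\mathbf z$.

We will reduce the worst case to *model matrices*

$$G=\begin{pmatrix}aI_K+bJ&fJ\\ fJ&cI_L+hJ\end{pmatrix},\qquad \lambda:=a+Kb.\tag{4}$$

Particular matrices of this form are the counterexamples in [9, 10]. Call $G$ *$\delta$-admissible* if $G\succeq0$ and every principal submatrix of size at most $s$ has its spectrum in $[1-\delta,1+\delta]$. Call $G$ *blocking* if $Kf\ge\lambda$. Define

$$\theta_{\rm b}=\min\{\delta:\text{ a blocking $\delta$-admissible $G$ exists}\},\qquad
\theta_{\rm u}=\frac{\min\{s,2K\}}{4K-\min\{s,2K\}}.\tag{5}$$

The minimum exists by compactness, since $G=0$ is blocking and $1$-admissible. With $n=\min\{s,K+L\}$, define also

$$\theta_0=\begin{cases}\dfrac{n}{4K-n},& n\le\min\{4L,4K/3\},\\[2mm]
\dfrac{\sqrt{nL}-L}{K+L-\sqrt{nL}},& n\ge4L,\\[2mm]
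\sqrt{\dfrac{n-K}{n}},& n\ge4K/3.\end{cases}\tag{6}$$

The formulas agree where the cases overlap, and $\theta_0=\sqrt{L/(K+L)}$ for $s\ge K+L$. We need four lemmas.

**Lemma 1.** *For integers $0\le p\le K$ and $0\le q\le L$, put*

$$W(p,q)=\begin{pmatrix}a+pb&f\sqrt{pq}\\ f\sqrt{pq}&c+qh\end{pmatrix}.$$

*(a) A principal submatrix of $G$ with $p$ indices in the first group and $q$ in the second has its spectrum in $\{a,c\}\cup\operatorname{spec}W(p,q)$.*

*(b) Let $G$ be $\delta$-admissible, written with $b=0$ if $K=1$ and with $h=0$ if $L=1$. Then $a,c\in[1-\delta,1+\delta]$, and*

$$W(K,L)\succeq0,\qquad (1-\delta)I\preceq W(p,q)\preceq(1+\delta)I\quad\text{for }p+q\le s.\tag{7}$$

*Proof:* A vector supported on one group and having sum zero is an eigenvector with eigenvalue $a$ or $c$. On the normalized indicator vectors of the nonempty groups, the submatrix acts through $W(p,q)$. This gives (a). It also gives (b), because $a$ and $c$ are eigenvalues of principal submatrices of size at most $2$. □

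Thus $\theta_{\rm b}$ is the value of a semidefinite program in $(\delta,a,b,c,h,f)$: minimize $\delta$ subject to Eq. (7) and $Kf\ge a+Kb$.

**Lemma 2.** *Let $T,S$ be disjoint sets of block indices with $|T|=K$ and $|S|=L$, and let $\mathbf z\ne0$ be supported in $T$. There is a $\delta_s$-admissible model matrix such that*

$$\|\Phi\mathbf z\|^2=\lambda\|\mathbf z\|^2,\qquad \frac1L\sum_{j\in S}\|\Phi'[j]\Phi\mathbf z\|=\sqrt K\,f\,\|\mathbf z\|.\tag{8}$$

*Proof:* Scale so that $\|\mathbf z\|^2=K$. For $i\in T$, let $\mathbf v_i\in\mathbb R^N$ equal $\mathbf z$ on block $i$ and vanish elsewhere. For $j\in S$, choose a unit vector $\mathbf v_j$ supported on block $j$ with $\langle\Phi\mathbf v_j,\Phi\mathbf z\rangle=\|\Phi'[j]\Phi\mathbf z\|$. Let $V$ have these $K+L$ columns. Let $\Pi$ be a uniformly random permutation matrix that preserves the two groups, and put

$$G=\mathbb E\,[\Pi'V'\Phi'\Phi V\Pi].$$

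This matrix is positive semidefinite, and by permutation invariance it has the form (4).

Suppose $\mathbf w$ has at most $s$ nonzero entries. Then $V\Pi\mathbf w$ is block $s$-sparse. The columns of $V$ are orthogonal, and their squared norms have mean one in each group, so $\mathbb E\|V\Pi\mathbf w\|^2=\|\mathbf w\|^2$. Averaging Eq. (3) therefore proves admissibility.

Finally, $V\Pi$ maps the indicator vectors of the two groups to $\mathbf z$ and $\sum_{j\in S}\mathbf v_j$. Hence $K\lambda=\|\Phi\mathbf z\|^2$ and $KLf=\sum_{j\in S}\|\Phi'[j]\Phi\mathbf z\|$. □

Averaging RIP inequalities over subsets is a device from the $\ell_1$ literature [12, 16]. Lemma 2 also retains positive semidefiniteness of the whole matrix, which is the source of the gain for large $L$. The next lemma is a block form of an inequality of Cai and Zhang [16].

**Lemma 3.** *Every block $2K$-sparse $\mathbf z$ satisfies $\|\Phi\mathbf z\|^2\ge(1-\delta_s/\theta_{\rm u})\|\mathbf z\|^2$.*

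*Proof:* We may assume $s<2K$ and $\mathbf z\ne0$. Replacing $\Phi$ by $\Phi\oplus I$ if necessary, we may also assume $D\ge2K$. Apply the averaging of Lemma 2 to a single group of $2K$ blocks containing the support. It gives a matrix $aI+bJ$ with $a\le1+\delta_s$, $a+sb\ge1-\delta_s$ and $\|\Phi\mathbf z\|^2=(a+2Kb)\|\mathbf z\|^2$. Now

$$a+2Kb=\frac{2K}s(a+sb)-\Big(\frac{2K}s-1\Big)a\ge1-\Big(\frac{4K}s-1\Big)\delta_s.\qquad\square$$

**Lemma 4.** *We have $\theta_0\le\theta_{\rm u}$, with strict inequality if $n>4K/3$. Every $\delta$-admissible model matrix satisfies*

$$Kf-\lambda\le\delta/\theta_0-1.\tag{9}$$

*Proof:* Since $\theta_{\rm u}$ is nondecreasing in $s$, it suffices to prove the first assertion for $s=n$. In the first case of Eq. (6) there is equality. In the second, $n\le4K/3$ and $\theta_0=g/(K-g)$ with $g=\sqrt{nL}-L\le n/4$. In the third, put $t=n/K$. If $t>2$ then $\theta_{\rm u}=1>\theta_0$. Otherwise

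$$\theta_{\rm u}^2-\theta_0^2=\frac{(3t-4)^2}{t(4-t)^2}.$$

We turn to Eq. (9). Let $1\le p\le K$, $1\le q\le L$ and $p+q=n$. The matrix $E=W(p,q)-I$ has norm at most $\delta$, so the Cauchy–Schwarz inequality gives

$$pf-(a+pb)+1=\sqrt{p/q}\,E_{12}-E_{11}\le\delta\sqrt{n/q}.\tag{10}$$

Multiply by $K/p$ and add $(K/p-1)(a-1)\le(K/p-1)\delta$ to obtain

$$Kf-\lambda+1\le\delta\Big[\frac Kp\Big(1+\sqrt{\frac nq}\Big)-1\Big].$$

The choices $(p,q)=(n-L,L)$ and $(p,q)=(K,n-K)$ prove Eq. (9) in the second and third cases.

Now let $n\le\min\{4L,4K/3\}$. Put $\alpha=1+\delta-a\ge0$ and $\gamma=1+\delta-c\ge0$. Let $q$ be a random variable with values in $\{\lfloor n/4\rfloor,\lceil n/4\rceil\}$ and mean $n/4$. Put $p=n-q$ and $\nu=\mathbb Eq^2$. We always have $q\le L$ and $p\le\lceil3n/4\rceil\le K$. Testing the lower bound in Eq. (7) on $(\sqrt p,-\sqrt q)$ gives

$$2\delta n-p\alpha-q\gamma+p^2b+q^2h-2pqf\ge0.$$

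Since $\mathbb Ep^2=n^2/2+\nu$ and $\mathbb E[pq]=n^2/4-\nu$, taking expectations yields

$$\frac{n^2}2(f-b)\le2\delta n-\frac{3n}4\alpha-\frac n4\gamma+\nu(b+h+2f).$$

Let $\bar q=\lceil n/4\rceil$ and $\bar p=n-\bar q\ge1$. Testing the upper bound for $W(\bar p,\bar q)$ on $(\bar p^{-1/2},\bar q^{-1/2})$ gives $b+h+2f\le\alpha/\bar p+\gamma/\bar q$. Also $\nu\le\bar qn/4$, so the terms containing $\gamma$ can be dropped:

$$\frac{n^2}2(f-b)\le2\delta n-\Big(\frac{3n}4-\frac\nu{\bar p}\Big)\alpha.\tag{11}$$

Write $n=4j+r$ with $0\le r\le3$, so that $4\nu=4j^2+r(2j+1)$. For $r=0,1,2,3$, the quantity $\lceil3n/4\rceil(3n\bar p-4\nu)-2n^2\bar p$ equals, respectively,

$$0,\qquad5j^2-2j-1,\qquad14j^2+8j,\qquad23j^2+30j+9.$$

All four are nonnegative, since $r=1$ forces $j\ge1$. Hence $3n/4-\nu/\bar p\ge n^2/(2K)$, and Eq. (11) gives $K(f-b)\le4K\delta/n-\alpha$. As $Kf-\lambda=K(f-b)+\alpha-1-\delta$, Eq. (9) follows. □

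We can now state the main result. Theorem 1 identifies the threshold, and Theorem 2 evaluates it.

**Theorem 1.** *Let $\theta=\theta(K,L,s)=\min\{\theta_{\rm u},\theta_{\rm b}\}$.*

*(a) If $\delta_s<\theta$, then BMMP reconstructs every block $K$-sparse signal from Eq. (1), however ties are broken.*

*(b) For every $\delta>\theta$, every $d$ and every $D\ge K+\max\{K,L\}$, there is a matrix with $\delta_s\le\delta$ for which BMMP, under any tie-breaking rule, fails on some block $K$-sparse signal.*

*Proof:* (a) Choose a set $T$ of $K$ indices containing the support of $\mathbf x$. We show by induction that each $\mathcal S^k$ contains a set $U$ with $\mathbf r_U=0$ or $U\subseteq T$. This is clear for $k=0$, and a zero residual passes to all descendants.

Suppose then that $U\subseteq T$ and $\mathbf r_U\ne0$. As in [2], write $\mathbf r_U=\Phi\mathbf z$ with $\mathbf z\neq0$ supported in $T$. Put $\beta=\max_{i\in T}\|\Phi'[i]\Phi\mathbf z\|$. Then

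$$\|\Phi\mathbf z\|^2=\sum_{i\in T}\langle\mathbf z[i],\Phi'[i]\Phi\mathbf z\rangle\le\sqrt K\|\mathbf z\|\beta.$$

If the selected set $S$ were disjoint from $T$, each of its indices would have correlation at least $\beta$. Lemma 2 would then give a $\delta_s$-admissible model matrix with

$$\sqrt Kf\|\mathbf z\|\ge\beta\ge\lambda\|\mathbf z\|/\sqrt K.$$

This matrix is blocking, which contradicts $\delta_s<\theta_{\rm b}$. So some child of $U$ lies in $T$.

Since $\mathbf r_T=0$, some final candidate has zero residual. The output $\hat{\mathbf x}$ is therefore block $K$-sparse and satisfies $\Phi\hat{\mathbf x}=\Phi\mathbf x$. Lemma 3 and $\delta_s<\theta_{\rm u}$ give $\hat{\mathbf x}=\mathbf x$.

(b) Suppose $\theta=\theta_{\rm u}$. Following [11, 16], take

$$H=(1+\theta)I_{2K}-\frac{2\theta}{\min\{s,2K\}}J,\qquad\Phi=H^{1/2}\otimes I_d.$$

Here $H\succeq0$, $H\mathbf 1=0$ and $\delta_s\le\theta$. Two different block $K$-sparse signals have the same measurements, so no decoder reconstructs both.

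Suppose $\theta=\theta_{\rm b}$. Let $G$ be blocking and $\theta$-admissible, and put $\Phi=G^{1/2}\otimes I_d$. Let the first $K$ blocks of $\mathbf x$ equal one fixed unit vector, with the other blocks zero. The initial correlations are $\lambda$ on the support and $Kf\ge\lambda$ on the other $L$ blocks.

If $\lambda=0$, then $\Phi\mathbf x=0$, and $\mathbf x$ cannot be distinguished from the zero signal. If $\lambda>0$, multiply the last $L$ blocks of $\Phi$ by $1+\varepsilon$, where $\varepsilon>0$ is small enough that $\delta_s\le\delta$. The first iteration now selects exactly the $L$ wrong indices. No final candidate can then contain the support.

In both constructions, a direct sum with an identity matrix supplies any further blocks. □

For $L>s>K$, define

$$B=\frac{(L-s)(s-K)}K,\qquad\kappa_1=\frac{L-s+(\sqrt B+\sqrt{B+L})^2}{L-s+K},\qquad\theta_1=\frac{\kappa_1-1}{\kappa_1+1}.\tag{12}$$

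**Theorem 2.** *The threshold $\theta$ of Theorem 1 has the following properties.*

*(i) Always $\theta\ge\theta_0$. Equality holds if $s\le4K/3$ or $L\le3(s-K)$, and hence for every $s$ if $L\le K$.*

*(ii) If $s>4K/3$ and $L\ge3(s-K)+2$, then $\theta>\theta_0=\sqrt{(s-K)/s}$.*

*(iii) If $L>s>K$, then $\theta\ge\min\{\theta_{\rm u},\theta_1\}$. Equality holds if $s\ge4K/3$ and $L\ge10s$.*

*Proof:* **(i)** Lemma 4 gives $\theta\ge\theta_0$. If $s\le\min\{4L,4K/3\}$, then $\theta_0=\theta_{\rm u}$ and equality follows. In the remaining cases of (i), either $n\ge4L$, or $n\ge4K/3$ and $L\le3(n-K)$. In each we construct a blocking $\delta$-admissible matrix with $\delta=\theta_0$. By interlacing, the spectral bounds need only be checked for submatrices of size $n$.

*Case $n\ge4L$.* Put $\sigma=\sqrt{n/L}-1\ge1$ and $\zeta=n-\sqrt{nL}$, and let

$$G=(1+\delta)I-\frac\delta\zeta\mathbf v\mathbf v',\qquad\mathbf v=(\mathbf 1_K,-\sigma\mathbf 1_L).$$

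The $n$ largest squared entries of $\mathbf v$ sum to $n-L+L\sigma^2=2\zeta$, which gives the spectral bounds. Eq. (6) says that $1+\delta=\delta K(1+\sigma)/\zeta$, and this is the identity $Kf=\lambda$. Finally, $L\sigma\le n-L\le K$. Thus $\delta\|\mathbf v\|^2/\zeta\le\delta K(1+\sigma)/\zeta=1+\delta$, so $G\succeq0$.

*Case $n\ge4K/3$ and $L\le3m$, where $m=n-K$.* Here $\delta^2=m/n\ge1/4$. It suffices to treat $L=3m$, since indices of the second group can be deleted afterwards. Take

$$a=\frac K{2m},\qquad c=\frac32,\qquad b=h=\frac{m-K}{2mn},\qquad f=\frac1n.$$

Then $\lambda=K/n=Kf$ and $c+Lh=L/n$, so $W(K,L)\succeq0$. Hence $G$ is blocking and positive semidefinite. Since $\delta\ge1/2$, we have $c\in[1-\delta,1+\delta]$. The same holds for $a=(1-\delta^2)/(2\delta^2)$, because

$$a-(1-\delta)=\frac{(1-\delta)^2(1+2\delta)}{2\delta^2},\qquad 1+\delta-a=\frac{(1+\delta)^2(2\delta-1)}{2\delta^2}.$$

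For $0\le r\le K$, the matrix $W(K-r,m+r)-I$ has trace zero, and its squared norm is

$$\frac{(m+rnb)^2+(K-r)(m+r)}{n^2}=\delta^2-r^2(n^{-2}-b^2).$$

This is at most $\delta^2$, since $K\le3m$ implies $|b|\le1/n$. Lemma 1(a) completes the proof of (i).

**(ii)** Put $m=s-K$ and $\delta=\sqrt{m/s}$. Lemma 4 gives $\theta_{\rm u}>\delta$. Since the minimum in Eq. (5) is attained, it suffices to rule out a blocking $\delta$-admissible $G$.

For such a $G$, Eq. (10) is an equality at $(p,q)=(K,m)$. The first column of $E=W(K,m)-I$ must then be $(-m,\sqrt{Km})/s$. Thus $\lambda=K/s$ and $f=1/s$. This column has norm $\delta\ge\|E\|$, so the first coordinate vector is an eigenvector of $E^2$. Hence $E_{12}(E_{11}+E_{22})=0$, that is, $c+mh=1+m/s$.

From $W(K,L)\succeq0$ we get $c+Lh\ge L/s$. Subtracting the last identity gives $sh\ge1-s/(L-m)$. Since $L\ge3m+2$ and $s<4m$,

$$m+sh\ge m+1-\frac s{2(m+1)}>0,\qquad\text{so}\qquad(m+sh)^2>(m+1)^2-s.$$

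On the other hand, the second column of $W(K-1,m+1)-I$ has norm at most $\delta$. This says that

$$(m+sh)^2\le ms-(K-1)(m+1)=(m+1)^2-s,$$

a contradiction.

**(iii)** Put $m=s-K$, $t=s/K$ and $\tau=t-1$.

*Lower bound.* Let $G$ be blocking and $\delta$-admissible with $\delta<1$. Divide $G$ by $1-\delta$, so that the spectral interval becomes $[1,\kappa]$ with $\kappa=(1+\delta)/(1-\delta)$. Then $Kf\ge\lambda\ge1$. In particular $f>0$, so $W(K,m)\succeq I$ forces $\mu:=\lambda-1>0$. The constraints on $W(K,m)$, $W(K,L)$ and $W(0,s)$ give

$$c+mh\ge1+\frac{\tau\lambda^2}\mu,\qquad c+Lh\ge\frac{\lambda L}K,\qquad c+sh\le\kappa.\tag{13}$$

Use the identity $(L-m)(c+sh)=(L-s)(c+mh)+K(c+Lh)$. It yields

$$(L-m)\kappa\ge2L-s+2B+(B+L)\mu+\frac B\mu\ge(L-m)\kappa_1,\tag{14}$$

where the last step is the arithmetic–geometric mean inequality. Thus $\theta_{\rm b}\ge\theta_1$.

*A matrix attaining the bound.* Put $\rho=L/(L-s)$ and

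$$\mu=\sqrt{\frac B{B+L}}=\sqrt{\frac\tau{\tau+\rho}},\qquad\lambda=1+\mu,\qquad f=\frac\lambda K.$$

Define $c$ and $h$ by equality in the first two parts of Eq. (13). This $\mu$ gives equality in the last step of Eq. (14), so $c+sh=\kappa_1$. Using $\tau=\mu^2(\tau+\rho)$ and $\rho=(1-\mu^2)(\tau+\rho)$, we find

$$\kappa_1=\frac{t}{\tau+\rho}\Big(1+\frac{\tau\lambda^2}{\mu}+\rho\lambda\Big)=t\Big(\lambda^2+\frac1{\tau+\rho}\Big),\tag{15}$$

$$Kh=\lambda\rho-\frac{(\rho-1)\kappa_1}t=\lambda\omega,\qquad\omega:=1-(\rho-1)\Big(\mu+\frac{1-\mu}\rho\Big)\in[2-\rho,1].$$

Assume $\omega>0$, and set $a=\kappa_1-t\lambda/\omega$ and $b=(\lambda-a)/K$. We claim that $\theta_{\rm b}=\theta_1$ whenever

$$(a-1)\frac\tau\mu\ge1-\frac{\omega\mu}\lambda.\tag{16}$$

Under Eq. (16) we have $1<a\le c=\kappa_1-t\lambda\omega\le\kappa_1$. Also $W(K,L)\succeq0$ and $Kf=\lambda$. So $G$ is positive semidefinite and blocking.

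For $p+q=s$, put $\xi=p/K\in[0,1]$. The diagonal entries of $W=W(p,q)$ are $(1-\xi)a+\xi\lambda$ and $\kappa_1-\xi\lambda\omega$. The square of its off-diagonal entry is $\lambda^2\xi(t-\xi)$. We have

$$\kappa_1-(1-\xi)a-\xi\lambda\ge\lambda(t-\xi)/\omega.$$

Indeed, both sides are affine in $\xi$, they agree at $\xi=0$, and at $\xi=1$ the inequality reads $a\ge\lambda(1-1/\omega)$. Multiplying by $\xi\lambda\omega$ shows that $W\preceq\kappa_1I$.

The diagonal entries of $W-I$ are positive, since they are affine in $\xi$ and positive at both ends. Its determinant is a polynomial of degree at most two in $\xi$, and it vanishes at $\xi=1$. Comparing the constant and quadratic coefficients gives

$$\det(W-I)=(1-\xi)\Big[(a-1)(\kappa_1-1)-\xi\big(\lambda^2+\lambda\omega(a-\lambda)\big)\Big].$$

The bracket is positive at $\xi=0$. At $\xi=1$ it equals $(a-1)\tau\lambda^2/\mu-\lambda^2+\lambda\omega\mu$, which is nonnegative by Eq. (16). Hence $W\succeq I$. By Lemma 1(a) and interlacing, $2G/(\kappa_1+1)$ is $\theta_1$-admissible. This proves the claim.

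*The range $L\ge10s$.* Here $\rho\le10/9$ and $\omega\ge8/9$. If $t\ge3/2$, then $\mu^2\ge9/29$, so $\mu>0.55$. Therefore

$$a-1=t\lambda\Big(\lambda-\frac1\omega\Big)-\frac{\rho-1}{\tau+\rho}\ge1.5\cdot1.55\cdot0.425-\frac2{27}>0.9.$$

Also $\tau/\mu=\sqrt{\tau(\tau+\rho)}>0.86$. The left side of Eq. (16) thus exceeds $0.77$, while the right side is below $0.69$. So $\theta_{\rm b}=\theta_1$.

If $4/3\le t\le3/2$, then $\mu^2\ge3/13$, so $\lambda^2>2.19$. Also $1/(\tau+\rho)\ge18/29$. Eq. (15) gives

$$\kappa_1>2.8\,t>\frac2{2-t}=\frac{1+\theta_{\rm u}}{1-\theta_{\rm u}}.$$

Hence $\theta_{\rm b}\ge\theta_1>\theta_{\rm u}$, and again $\theta=\min\{\theta_{\rm u},\theta_1\}$. □

**Remark 1.** For $s=K+L$, Theorems 1 and 2 give [8, Theorem 1], together with its sharpness for every block length. For $s\le\min\{4L,4K/3\}$ they give $\theta=\theta_{\rm u}$, which no decoder can exceed by the proof of Theorem 1(b).

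**Remark 2.** The threshold is nondecreasing in $L$, since deleting an index of the second group preserves admissibility and blocking. For $t=s/K\ge4/3$, Theorem 2(iii) therefore gives

$$\sup_L\theta(K,L,s)=\min\Big\{\theta_{\rm u},\frac{\kappa_\infty-1}{\kappa_\infty+1}\Big\},\qquad\kappa_\infty=2t+2\sqrt{t(t-1)}.$$

For $t<2$, the inequality $2/(2-t)<\kappa_\infty$ is equivalent to $t(t-1)<1$. So with sufficiently many branches, BMMP attains the limit $\theta_{\rm u}$ for all decoders whenever $t<(1+\sqrt5)/2$. The sharp $\ell_1$ bound attains it only for $t\le4/3$.

We next consider noisy measurements.

**Theorem 3.** *Let $\mathbf y=\Phi\mathbf x+\mathbf e$, where $\mathbf x$ has block support $T$ with $|T|=K$. Suppose $\delta_s<\theta_0$, and put $\eta=1-\delta_s/\theta_0$ and $x_{\min}=\min_{i\in T}\|\mathbf x[i]\|$. If*

$$x_{\min}>\frac{\sqrt{2(1+\delta_s)}}\eta\|\mathbf e\|,\tag{17}$$

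*then $T\in\mathcal S^K$. If $x_{\min}>2\|\mathbf e\|/\eta$, then $T$ is the candidate chosen by BMMP.*

*Proof:* Let $U\subset T$ be a candidate of size $k<K$. Write $\mathbf r_U=\Phi\mathbf z+\mathbf w$, where $\Phi\mathbf z=\mathbf P^\perp[U]\Phi\mathbf x$ and $\mathbf w=\mathbf P^\perp[U]\mathbf e$. Here $\mathbf z$ is supported in $T$ and agrees with $\mathbf x$ on $T\setminus U$.

Suppose the selected set $S$ is disjoint from $T$, and take the model matrix of Lemma 2. Since $\Phi'[U]\Phi\mathbf z=0$, the Cauchy–Schwarz inequality gives $i\in T\setminus U$ with

$$\|\Phi'[i]\Phi\mathbf z\|\ge\lambda\|\mathbf z\|/\sqrt{K-k}.$$

By Eqs. (8) and (9), $0\le Kf\le\lambda-\eta$. So some $j\in S$ satisfies

$$\|\Phi'[j]\Phi\mathbf z\|\le(\lambda-\eta)\|\mathbf z\|/\sqrt K\le(\lambda-\eta)\|\mathbf z\|/\sqrt{K-k}.$$

The two correlations differ by at least $\eta\|\mathbf z\|/\sqrt{K-k}\ge\eta x_{\min}$. The noise changes their difference by at most

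$$\|\Phi'[i]\mathbf w\|+\|\Phi'[j]\mathbf w\|\le\sqrt2\,\|\Phi'[\{i,j\}]\mathbf w\|\le\sqrt{2(1+\delta_s)}\,\|\mathbf e\|.$$

By Eq. (17), $i$ ranks strictly above $j$, a contradiction. Induction gives $T\in\mathcal S^K$.

The second hypothesis implies Eq. (17). For any other final candidate $U$, the vector $\mathbf P^\perp[U]\Phi\mathbf x$ is the image of a block $2K$-sparse vector that agrees with $\mathbf x$ on $T\setminus U\ne\emptyset$. Lemma 3 and $\theta_0\le\theta_{\rm u}$ give

$$\|\mathbf r_U\|\ge\sqrt\eta\,x_{\min}-\|\mathbf e\|>\|\mathbf e\|\ge\|\mathbf r_T\|.\qquad\square$$

**Remark 3.** For $s=K+L$, Eq. (17) is the magnitude condition of [8, Theorem 2] with strict inequality. The last assertion of Theorem 3 also covers the final comparison of residuals. We do not claim that the noise constants are optimal.

## 5. Numerical examples

The values in this section are computed from the formulas above, without simulation. For $K=100$ and $L=4$, Theorem 2(i) gives the following sharp thresholds. The last column is Eq. (2).

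| $s$ | $2$ | $16$ | $25$ | $64$ | $100$ | $104$ |
|---|---|---|---|---|---|---|
| $\theta$ | $1/199$ | $1/24$ | $3/47$ | $3/22$ | $4/21$ | $1/\sqrt{26}$ |

The hypothesis "$\delta_s<\theta$ for some $s$" is strictly weaker than Eq. (2). For example, let $d=1$ and let $\Phi$ be a $207\times208$ matrix with $\Phi'\Phi=1.04I-0.005J$. Then $\delta_{16}=0.04<1/24$, so BMMP with $L=4$ reconstructs every $100$-sparse signal. Eq. (2) does not apply, since $\delta_{104}=0.48$ while $1/\sqrt{26}<0.2$.

For $s=2K$, the threshold depends on the number of branches as follows.

| $L$ | $K$ to $3K$ | $5K$ | $10K$ | $20K$ | $L\to\infty$ |
|---|---|---|---|---|---|
| $\theta$ | $1/\sqrt2\approx0.7071$ | $\ge0.7122$ | $49/67\approx0.7313$ | $\approx0.7385$ | $(7+4\sqrt2)/17\approx0.7445$ |

The entry for $L=10K$ is exact. There $\mu=2/3$, $\omega=23/30$, $\kappa_1=58/9$ and $a>2$, so Eq. (16) holds.

By [11, Theorem 2.2], for every $K\ge250$ there is a matrix with $\delta_{2K}<1/\sqrt2+0.02$ on which $\ell_1$ minimization fails for some $K$-sparse signal. If necessary, take its direct sum with an identity matrix so that $D\ge11K$. On this matrix, BMMP with $L=10K$ reconstructs every $K$-sparse signal.

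## 6. Conclusion

We have determined the sharp block-RIP threshold for noiseless reconstruction by BMMP, for every sparsity, number of branches, block length and order $s\ge2$. It contains the condition $\delta_{K+L}<\sqrt{L/(K+L)}$ as the case $s=K+L$. It is optimal among all decoders for $s\le\min\{4L,4K/3\}$, and it exceeds the sharp $\ell_1$ bound when $s>4K/3$ and $L\ge3(s-K)+2$. For $s>4K/3$ and $3(s-K)<L<10s$, the threshold is given exactly by Eq. (5) and Theorem 1, but we do not have a closed form that covers this whole range.
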